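# A Sandwich Inequality for the Two-Sample Empirical Process and a Short Proof of the Pyke–Shorack Theorems

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Pyke and Shorack (1968) proved that the two-sample empirical process converges in weighted supremum metrics and in integral metrics, and deduced a Chernoff–Savage theorem. A short proof of these results is given, under their hypotheses or slightly weaker ones. The samples are independent and come from continuous distributions, and the sample proportions have a limit in $(0,1)$. The supremum theorem requires a continuously differentiable comparison distribution and a weight with square-integrable reciprocal, monotone near the endpoints. The integral theorem requires an integrability condition on the measure, and allows differentiability almost everywhere if the proportions converge at rate $N^{-1/2}$. The proof rests on a counting inequality with one free parameter. One value of the parameter controls the tails and another identifies the limit. The same argument covers $c$ samples.

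**1. Introduction.** Consider two independent random samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$, with continuous distribution functions (df) $F$ and $G$ and empirical df's $F_m$ and $G_n$. Put $N=m+n$ and $\lambda_N=m/N$. Limits are taken along a sequence of pairs $(m,n)$ for which $N\to\infty$ and

$$\lambda_N\in\Lambda=[\lambda_*,1-\lambda_*],\qquad \lambda_N\to\lambda_0,$$

where $\lambda_*>0$ is fixed. We keep most of the notation of Pyke and Shorack (1968), cited below as PS. Juxtaposition denotes composition, and inverses are left continuous. Write

$$H_N=\lambda_NF_m+(1-\lambda_N)G_n,\qquad H_\lambda=\lambda F+(1-\lambda)G,$$

$$K_\lambda=FH_\lambda^{-1},\qquad \bar K_\lambda=GH_\lambda^{-1}.$$

The comparison df's $K_\lambda,\bar K_\lambda$ are given the values $0$ at $0$ and $1$ at $1$. The symbols $H,K,\bar K$ refer to $\lambda=\lambda_N$, and $H_0,K_0,\bar K_0$ to $\lambda=\lambda_0$.

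Let $R_{Ni}$ count the $X$'s among the $i$ smallest observations, with $R_{N0}=0$. The two-sample empirical process is

$$L_N(t)=N^{1/2}[F_mH_N^{-1}(t)-K(t)]=N^{1/2}[m^{-1}R_{N,\lceil Nt\rceil}-K(t)],\qquad 0<t\le1. \tag{1.1}$$

Let $L_N'$ agree with $L_N$ on $[1/N,1]$ and vanish on $[0,1/N)$. Given constants $c_{Ni}$, let $\nu_N$ have mass $c_{Ni}$ at $i/N$ for $1\le i\le N$. The associated linear rank statistic and its centered version are

$$T_N=m^{-1}\sum_{i=1}^Nc_{Ni}R_{Ni},\qquad T_N^*=N^{1/2}\Big(T_N-\int K\,d\nu_N\Big)=\int L_N'\,d\nu_N. \tag{1.2}$$

The main results of PS are their Theorems 4.1 and 5.1, which give the limits of $L_N'$ and $T_N^*$. Both are contained in Theorems 4.1 and 5.1 below.

Asymptotic normality of $T_N$ for smooth scores is due to Chernoff and Savage (1958). Hájek (1968) and Dupač and Hájek (1969) used projections to treat score functions and alternatives beyond those considered here. Akritas (1984) gave a short proof through differentiable statistical functionals, and Denker and Rösler (1985) an elementary one through partial integration. These papers are concerned with the statistic. For the process, Aly, Csörgő and Horváth (1987) obtained weighted approximations. The usual modern route is the delta method for inversion and composition (van der Vaart and Wellner (1996), Section 3.9). Beare and Kaji (2026) apply it to the closely related P-P process in unweighted $L^1$, with the help of a new differentiability lemma for composition.

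The argument of PS and the delta method both evaluate a one-sample process at a random quantile. Once weights are present, that quantile must be controlled far into the tails. PS do so in their Lemmas 2.3–2.5 and Theorem 2.2. They then prove the convergence of random difference quotients in their Lemmas 4.1, 4.2 and 5.2.

None of these steps is needed here, because $H_N^{-1}$ is never estimated. The starting point is that, for every real $x$,

$$R_{Ni}\ \text{ lies between }\ mF_m(x)\ \text{ and }\ i-nG_n(x). \tag{1.3}$$

Take $i=\lceil Nt\rceil$. The choice $x=H^{-1}(t)$ bounds $L_N(t)$ by the one-sample processes at *nonrandom* points. A shift of order $N^{-1/2}$ in this choice makes the two resulting bounds on $L_N(t)$ converge to the same limit.

The use of monotonicity at a point shifted by order $N^{-1/2}$ recalls Ghosh's (1971) proof of the Bahadur representation and Vervaat's (1972) lemma on inverses. Inequality (1.3) is an empirical counterpart of the observation, used by PS in their (3.6), that increments of $F$ and $G$ have the same sign. I have not found it used as it is here, although so elementary a fact may well have been noticed before. The martingale and the dyadic blocking used below are standard.

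Section 2 records two facts about one sample. Section 3 proves (1.3) and its two consequences, from which the theorems follow in Sections 4 and 5. Section 6 treats $c$ samples.

**2. One-sample preliminaries.** Let $U_m$ and $V_n$ be the uniform empirical processes of the $F(X_i)$ and the $G(Y_i)$, so that almost surely

$$F_m=F+m^{-1/2}U_m(F),\qquad G_n=G+n^{-1/2}V_n(G). \tag{2.1}$$

Let $\rho$ be the uniform metric. By Donsker's (1952) theorem and Skorokhod's (1956) representation, versions of the independent processes $U_m$ and $V_n$ can be placed on one probability space with independent continuous Brownian bridges $U_0$ and $V_0$, in such a way that

$$\rho(U_m,U_0)\to0,\qquad \rho(V_n,V_0)\to0\qquad\text{a.s.} \tag{2.2}$$

(See Shorack and Wellner (1986), Chapter 3.) The theorems of PS are stated on this space, and so are ours, with $F_m$ and $G_n$ given by (2.1). Convergence in probability on this space implies convergence in law for the original samples.

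For a function $f$ on $[0,1]$ and $r>0$, set

$$w(t)=\min(t,1-t),\qquad M(f,r)=\sup\{|f(t)|:w(t)\le r\}.$$

**Lemma 2.1.** *For all $m\ge0$ and $r>0$, $\ E\,M(U_m,r)^2\le16r$.*

**Proof.** We may assume $r\le\frac12$. The process $U_m(t)/(1-t)$ is a martingale on $[0,1)$ with second moment $t/(1-t)$. For $m\ge1$ this holds because, given the past up to $t$, the remaining points are uniform on $(t,1)$. For $m=0$ the process is a Brownian motion at time $t/(1-t)$. Doob's inequality, $E\sup_{t\le r}Z_t^2\le4EZ_r^2$ for a right continuous martingale $Z$, gives

$$E\sup_{t\le r}U_m(t)^2\le 4r/(1-r)\le8r.$$

By symmetry the same bound holds on $[1-r,1]$. ∎

**3. The sandwich and its two consequences.** Since $H_\lambda$ is continuous,

$$\lambda K_\lambda(t)+(1-\lambda)\bar K_\lambda(t)=t. \tag{3.1}$$

Both terms are nondecreasing. Hence, for $\lambda\in\Lambda$, the functions $K_\lambda$ and $\bar K_\lambda$ are Lipschitz with constant $1/\lambda_*$, and

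$$w(K_\lambda(t))\le w(t)/\lambda_*,\qquad w(\bar K_\lambda(t))\le w(t)/\lambda_*. \tag{3.2}$$

Also, $F$ and $G$ are constant on any interval on which $H_0$ is constant, so that

$$F=K_0H_0,\qquad G=\bar K_0H_0. \tag{3.3}$$

At points of $(0,1)$ where $K_0$ is differentiable, put $a_0=K_0'$ and $b_0=\bar K_0'$. These are nonnegative and satisfy $\lambda_0a_0+(1-\lambda_0)b_0=1$. At such points define

$$L_0=(1-\lambda_0)\{\lambda_0^{-1/2}\,b_0\,U_0(K_0)-(1-\lambda_0)^{-1/2}\,a_0\,V_0(\bar K_0)\}, \tag{3.4}$$

and elsewhere put $L_0=0$. This is the limit process of PS, with the leading factor $1-\lambda_0$ that their (3.7) and (4.4) require.

For real $x$ and $0<t<1$, let

$$\Phi_N(x,t)=N^{1/2}[F_m(x)-K(t)],\qquad \Psi_N(x,t)=N^{1/2}[G_n(x)-\bar K(t)],$$

and let $\delta_N(t)=N^{1/2}(\lceil Nt\rceil-Nt)/m$. For $t\ge1/N$ we have $\lceil Nt\rceil-Nt\le\min(1,Nw(t))$. Therefore

$$0\le\lambda_*\delta_N(t)\le\min(N^{-1/2},w(t)^{1/2}),\qquad t\ge1/N. \tag{3.5}$$

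**Lemma 3.1.** *With probability one, for all real $x$ and all $t\in(0,1)$, $L_N(t)$ lies between*

$$\Phi_N(x,t)\qquad\text{and}\qquad-(n/m)\Psi_N(x,t)+\delta_N(t).$$

**Proof.** Almost surely there are no ties. Let $j=mF_m(x)+nG_n(x)$, so that $R_{Nj}=mF_m(x)$. The sequence $R_{N0},\dots,R_{NN}$ rises by $0$ or $1$ at each step. Thus $R_{Ni}$ lies between $R_{Nj}$ and $R_{Nj}+i-j=i-nG_n(x)$, which is (1.3). Now take $i=\lceil Nt\rceil$, subtract $mK(t)=Nt-n\bar K(t)$, and multiply by $N^{1/2}/m$. ∎

The first choice of $x$ yields a moment bound. Write $\Delta_N=L_N'-L_0$.

**Lemma 3.2.** *There is a constant $C$, depending only on $\lambda_*$, such that $E\,M(\Delta_N,r)^2\le Cr$ for all $N$ and all $r>0$.*

**Proof.** Take $x=H^{-1}(t)$. By (2.1), $\Phi_N=\lambda_N^{-1/2}U_m(K(t))$ and $\Psi_N=(1-\lambda_N)^{-1/2}V_n(\bar K(t))$. Lemma 3.1 and (3.5) give

$$\lambda_*|L_N'|\le|U_m(K)|+|V_n(\bar K)|+w^{1/2}. \tag{3.6}$$

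Since $\lambda_0a_0\le1$ and $(1-\lambda_0)b_0\le1$, we also have

$$\lambda_*|L_0|\le|U_0(K_0)|+|V_0(\bar K_0)|. \tag{3.7}$$

By (3.2), $\lambda_*M(\Delta_N,r)$ is therefore at most $r^{1/2}$ plus four terms $M(f,r/\lambda_*)$, one for each of $f=U_m,V_n,U_0,V_0$. Apply Lemma 2.1 to each term. ∎

The second choice of $x$ yields the limit.

**Lemma 3.3.** *Fix a sample point at which (2.2) and the conclusion of Lemma 3.1 hold, and let $t_N\to t\in(0,1)$. Then $L_N(t_N)\to L_0(t)$ in each of the following cases:*

(α) *$K_0$ is continuously differentiable on $(0,1)$;*

(β) *$t_N\equiv t$, $K_0$ is differentiable at $t$, and $\lambda_N-\lambda_0=O(N^{-1/2})$.*

**Proof.** Define the numbers

$$u=\lambda_0^{-1/2}U_0(K_0(t)),\qquad v=(1-\lambda_0)^{-1/2}V_0(\bar K_0(t)),\qquad z=\lambda_0u+(1-\lambda_0)v,$$

and put

$$s_N=H_0H^{-1}(t_N),\qquad s_N'=s_N-zN^{-1/2},\qquad x_N=H_0^{-1}(s_N').$$

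Since $|H_0-H|\le|\lambda_N-\lambda_0|$, we have $|s_N-t_N|\le|\lambda_N-\lambda_0|$. So $s_N$ and $s_N'$ tend to $t$, and $x_N$ is defined for large $N$. By (2.1) and (3.3),

$$\Phi_N(x_N,t_N)=\lambda_N^{-1/2}U_m(K_0(s_N'))+N^{1/2}[K_0(s_N')-K_0(s_N)].$$

The first term tends to $u$ by (2.2). The second tends to $-a_0(t)z$. In case (α) this follows from the mean value theorem. In case (β) both $s_N$ and $s_N'$ are $t+O(N^{-1/2})$, and it follows on expanding $K_0$ about $t$. The same reasoning applies to $\Psi_N$. Using $\lambda_0a_0+(1-\lambda_0)b_0=1$, we obtain

$$\Phi_N(x_N,t_N)\to u-a_0(t)z=(1-\lambda_0)[b_0(t)u-a_0(t)v]=L_0(t),$$

$$\Psi_N(x_N,t_N)\to v-b_0(t)z=-\lambda_0[b_0(t)u-a_0(t)v].$$

As $n/m\to(1-\lambda_0)/\lambda_0$ and $\delta_N(t_N)\to0$, both bounds in Lemma 3.1 tend to $L_0(t)$. ∎

**4. Weighted supremum metrics.** Let $\mathbf Q'$ consist of the functions $q\ge0$ on $[0,1]$ with $\int_0^1q^{-2}\,dt<\infty$ which, for some $\epsilon>0$, are nondecreasing on $[0,\epsilon]$, nonincreasing on $[1-\epsilon,1]$, and bounded away from zero in between. Let $\mathbf Q$ consist of the functions in $D[0,1]$ that dominate a member of $\mathbf Q'$. Put

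$$\rho_q(f,g)=\sup_{0<t<1}|f(t)-g(t)|/q(t),\qquad d_q(f,g)=d(f/q,g/q),$$

where $d$ is Prokhorov's metric. Since $d\le4\rho$ (Chibisov (1965), Lemma 4.3), convergence in $\rho_q$ implies convergence in $d_q$.

**Assumption A.** For some $\lambda\in\Lambda$, $K_\lambda$ is continuously differentiable on $(0,1)$.

Assumption 4.1 of PS implies this. Their assumption also asks that the derivative have limits at $0$ and $1$, which will not be needed.

**Lemma 4.1.** *Under Assumption A, $K_0$ is continuously differentiable on $(0,1)$.*

**Proof.** By (3.1), the function $\varphi=H_0H_\lambda^{-1}=\lambda_0K_\lambda+(1-\lambda_0)\bar K_\lambda$ is continuously differentiable, with $\varphi'\ge\lambda_*(K_\lambda'+\bar K_\lambda')\ge\lambda_*$. It maps $(0,1)$ onto itself, and $K_0=K_\lambda\varphi^{-1}$ by (3.3). ∎

**Theorem 4.1.** *If Assumption A holds and $q\in\mathbf Q$, then $\rho_q(L_N',L_0)\to_p0$ and $d_q(L_N',L_0)\to_p0$. In particular, $L_N'$ converges in law to $L_0$ in both metrics.*

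**Proof.** We may take $q\in\mathbf Q'$. Fix $0<r<\min(\epsilon,\frac12)$ and put $r_k=2^{-k}r$. Split $(0,r]$ into the intervals $(r_{k+1},r_k]$. By Lemma 3.2 and the monotonicity of $q$,

$$E\sup_{0<t\le r}\frac{\Delta_N(t)^2}{q(t)^2}\le\sum_{k\ge0}\frac{Cr_k}{q(r_{k+1})^2}\le4C\sum_{k\ge0}\int_{r_{k+2}}^{r_{k+1}}q^{-2}\,dt\le4C\int_0^rq^{-2}\,dt.$$

The interval $[1-r,1)$ is handled in the same way. Both bounds are free of $N$ and tend to zero with $r$.

On $[r,1-r]$ the weight is bounded away from zero, so it remains to show that $\Delta_N\to0$ uniformly there, almost surely. If this failed at a sample point as in Lemma 3.3, there would be a subsequence and points $t_N\to t\in[r,1-r]$ with $|\Delta_N(t_N)|$ bounded away from zero. By Lemma 4.1, this contradicts Lemma 3.3(α) and the continuity of $L_0$ at $t$. ∎

**5. Integral metrics and rank statistics.** Let $\nu$ be a signed Lebesgue–Stieltjes measure on $(0,1)$ whose total variation $|\nu|$ is finite on compact sets, and put $\|f\|_\nu=\int|f|\,d|\nu|$. We shall require

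$$\int w^{1/2}\,d|\nu|<\infty, \tag{5.1}$$

a condition familiar from Hoeffding (1973). PS assume instead that $\int q\,d|\nu|<\infty$ for some $q\in\mathbf Q$, and this implies (5.1). Indeed, for $q\in\mathbf Q'$ and $t\le\epsilon$ we have $t/q(t)^2\le\int_0^1q^{-2}$, and similarly near $1$. Hence $w^{1/2}$ is at most a constant multiple of $q$.

**Assumption B.** $K_0$ is differentiable a.e. $|\nu|$, and $\lambda_N-\lambda_0=O(N^{-1/2})$.

**Theorem 5.1.** *Suppose that (5.1) holds, together with either Assumption A or Assumption B.*

(a) *Then $E\|L_N'-L_0\|_\nu\to0$. In particular, $L_N'$ converges to $L_0$ in probability and in law relative to $\|\cdot\|_\nu$.*

(b) *If moreover*

$$\int_{[1/N,1]}L_N\,d(\nu_N-\nu)\to_p0, \tag{5.2}$$

*then $T_N^*\to_p\int L_0\,d\nu$. The limit is $N(0,\sigma_0^2)$, where, with $\Gamma(x,y)=\min(x,y)-xy$,*

$$\begin{aligned}\sigma_0^2=(1-\lambda_0)^2\iint\Big\{&\lambda_0^{-1}b_0(s)b_0(t)\,\Gamma(K_0(s),K_0(t))\\&+(1-\lambda_0)^{-1}a_0(s)a_0(t)\,\Gamma(\bar K_0(s),\bar K_0(t))\Big\}\,d\nu(s)\,d\nu(t).\end{aligned} \tag{5.3}$$

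**Proof.** (a) For $|\nu|$-almost every $t$, Lemma 3.3 gives $\Delta_N(t)\to0$ a.s. (Under Assumption A, use Lemma 4.1.) Lemma 3.2 gives $E\Delta_N(t)^2\le Cw(t)$. Hence $E|\Delta_N(t)|$ tends to zero by uniform integrability, and it is at most $[Cw(t)]^{1/2}$. Fubini's theorem and dominated convergence now give

$$E\|\Delta_N\|_\nu=\int E|\Delta_N(t)|\,d|\nu|(t)\to0.$$

(b) By (1.2),

$$\Big|T_N^*-\int L_0\,d\nu\Big|\le\Big|\int L_N'\,d(\nu_N-\nu)\Big|+\|\Delta_N\|_\nu\to_p0.$$

The integral of $L_0$ over $[r,1-r]$ is a bounded linear functional of $(U_0,V_0)$, so it is normal with mean zero. By (3.7) and (3.2), $EL_0(t)^2$ is at most a constant multiple of $w(t)$. By (5.1) and Minkowski's inequality, these integrals converge in mean square to $\int L_0\,d\nu$ as $r\to0$. The limit is therefore normal, and integrating the covariance of (3.4) gives (5.3). ∎

Theorem 4.1 and the case A of Theorem 5.1(b) contain Theorem 4.1 of PS. The case B contains their Theorem 5.1. Formula (5.3) is their (4.4), written over the whole square so that the diagonal is counted once when $\nu$ has atoms.

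Condition (5.2) is hypothesis (i) of PS. With the centering of Chernoff and Savage, it can be replaced by a single nonrandom condition, namely condition (4) in Proposition 5.1 of PS. Let $J_N$ equal $c_{Ni}+\dots+c_{NN}$ on $((i-1)/N,i/N]$. Let $J$ be a function of locally bounded variation on $(0,1)$ with $\nu=-dJ$.

**Corollary 5.1.** *Under the hypotheses of Theorem 5.1(a), if $N^{1/2}\int_0^1|J_N-J|\,dt\to0$, then*

$$N^{1/2}\Big[T_N-\int J(H)\,dF\Big]\to_p\int L_0\,d\nu.$$

**Proof.** Let $S_N$ be the linear interpolation of the points $(i/N,R_{Ni}/m)$, $0\le i\le N$, and put $\tilde L_N=N^{1/2}(S_N-K)$. Then $T_N=\int J_N\,dS_N$ and $\int J(H)\,dF=\int J\,dK$. Since $0\le S_N'\le1/\lambda_N$, the statistic in question equals

$$\int J\,d\tilde L_N+o(1)=\int\tilde L_N\,d\nu+o(1).$$

The integration by parts is valid because $\tilde L_N$ is Lipschitz, vanishes at $0$ and $1$, and $\int w\,d|\nu|<\infty$.

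For $t\ge1/N$ we have $|\tilde L_N(t)-L_N'(t)|\le\delta_N(t)$. For $t<1/N$ we have $|\tilde L_N(t)|\le N^{1/2}t/\lambda_*$. In both cases

$$\lambda_*|\tilde L_N-L_N'|\le\min(N^{-1/2},w^{1/2}).$$

Thus $\|\tilde L_N-L_N'\|_\nu\to0$ by dominated convergence, and Theorem 5.1(a) completes the proof. ∎

**6. Several samples.** Take $c$ independent samples of sizes $n_j$, with continuous df's $F_j$ and empirical df's $F_{Nj}$. Put $N=\sum n_j$, and suppose that $\lambda_*\le\lambda_{Nj}=n_j/N\to\lambda_{0j}$ for each $j$. Define $H_N$, $H$ and $H_0$ as the corresponding mixtures, and set

$$L_{Nj}=N^{1/2}[F_{Nj}H_N^{-1}-F_jH^{-1}],\qquad T_{Nj}^*=\int L_{Nj}\,d\nu_N,\qquad K_{0j}=F_jH_0^{-1}.$$

Construct independent bridges $U_{0j}$ as in (2.2). Where all the derivatives $a_{0j}=K_{0j}'$ exist, put

$$u_j=\lambda_{0j}^{-1/2}U_{0j}(K_{0j}),\qquad z=\sum_i\lambda_{0i}u_i,\qquad L_{0j}=u_j-a_{0j}z,$$

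and elsewhere put $L_{0j}=0$. This agrees with (6.2) of PS. Assumption A now means that every $K_{0j}$ is continuously differentiable on $(0,1)$. Assumption B means that every $K_{0j}$ is differentiable a.e. $|\nu|$ and every $\lambda_{Nj}-\lambda_{0j}$ is $O(N^{-1/2})$.

**Theorem 6.1.** (a) *Under Assumption A, $\rho_q(L_{Nj}',L_{0j})\to_p0$ for each $j$ and each $q\in\mathbf Q$.*

(b) *Under (5.1) and either assumption, $E\|L_{Nj}'-L_{0j}\|_\nu\to0$ for each $j$. If in addition every $L_{Nj}$ satisfies (5.2), then $(T_{Nj}^*)_{j\le c}$ converges in probability to the centered normal vector $(\int L_{0j}\,d\nu)_{j\le c}$.*

**Proof.** Put $\Phi_{Ni}(x,t)=N^{1/2}[F_{Ni}(x)-F_iH^{-1}(t)]$. The count in Lemma 3.1, made for sample $j$ against all the others, places $L_{Nj}(t)$ between

$$\Phi_{Nj}(x,t)\qquad\text{and}\qquad-\sum_{i\ne j}(n_i/n_j)\Phi_{Ni}(x,t)+N^{1/2}(\lceil Nt\rceil-Nt)/n_j.$$

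The choice $x=H^{-1}(t)$ gives Lemma 3.2, with $C$ depending also on $c$.

In the proof of Lemma 3.3, use the present $z(t)$ and the bound $|H_0-H|\le\sum_i|\lambda_{Ni}-\lambda_{0i}|$. That proof then gives $\Phi_{Ni}(x_N,t_N)\to L_{0i}(t)$ for every $i$. Since $\sum_i\lambda_{0i}a_{0i}=1$, we have $\sum_i\lambda_{0i}L_{0i}=0$, and so both bounds tend to $L_{0j}(t)$.

With these two lemmas in hand, the proofs of Theorems 4.1 and 5.1 apply unchanged. ∎
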